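# Global Convergence and Its Failure in Deep Galerkin Training Beyond Semilinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Deep Galerkin Method, which trains a network to solve a partial differential equation by gradient descent on the mean squared residual. At infinite width, training is known to solve linear equations and a class of semilinear ones, provided that the kernel of the network is universal. We show that this principle is false for general well-posed equations. We construct a uniformly elliptic equation $u-F(u_{xx},u_{yy})=c$ and a shallow network with a universal kernel on which training fails with probability arbitrarily close to one: the loss tends to a positive limit, and the network ends up a fixed distance from the solution at every point. This happens although the solution is a constant that the network can represent, and the loss satisfies a global Polyak–Łojasiewicz inequality. We also prove that the principle does hold for well-posed equations that are quasilinear relative to the norm of the loss. For these, every universal kernel gives global convergence, and the squared error is at most a constant times the optimal value of ridge regression on the solution itself.

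## I. Introduction

The Deep Galerkin Method [1] and physics-informed neural networks [2] turn a partial differential equation (PDE) into a learning problem, and are widely used in fluid dynamics, finance and optimal control. Their loss is non-convex when the equation is nonlinear, and it is a longstanding question whether training finds the solution [9]. This work asks whether a well-posed equation and a sufficiently expressive wide network are enough to guarantee that it does.

At infinite width, training becomes a gradient flow in a reproducing kernel Hilbert space (RKHS) [3]. For linear equations the loss is then convex. Jiang, Sirignano and Cohen [4] proved global convergence in this case, and rates were obtained in [5], [6]. For nonlinear equations the usual tangent kernel argument breaks down [7], and general arguments give convergence only to critical points [8]. Second-order training has been analyzed as well [10]. In inverse problems, the same flow is studied under a tangential cone condition, which limits the strength of the nonlinearity [11].

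The closest earlier result is that of Sirignano, Spiliopoulos and Cohen [9]. They consider semilinear elliptic equations with a bounded nonlinearity, a unique solution and surjective linearizations, and prove global convergence without a rate. Their argument shows that a universal kernel leaves no stationary point other than the solution. That step works for any equation with invertible linearizations, which suggests that well-posedness and universality might always suffice.

Our main result is that they do not (Theorem 2). The obstruction is an oscillation whose second derivatives stay of order one while its frequency tends to infinity. Before the kernel can remove the oscillation, training has replaced it by a finer one. A cascade of this kind appears in a nonlocal model of Ball, Holmes, James, Pego and Swart [12], whose energy has no minimizer. We produce one for a local, scalar equation whose loss is comparable to the squared distance to the solution. The construction uses oscillations with Gaussian value distributions, between which amplitude can move at no leading-order cost.

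We also identify a structural condition that excludes this behavior (Section IV). Under it, training converges for every universal kernel, at rate $O(1/t)$ when the initial error lies in the RKHS (Theorem 1). The condition allows the coefficients of the highest derivatives to depend on the solution, and it imposes no smallness. The proof couples the loss with the high-frequency part of the RKHS distance, using Arveson's quasicentral approximate units [14].

## II. Nonlinear Residual Minimization

We write the equation as $R(u)=0$, where $R:X\to Y$ maps between separable real Hilbert spaces. For a second-order equation with the standard loss, $Y=L^2$, and $X$ is the Sobolev space $H^2$ with the boundary conditions built in. The loss and its gradient in $X$ are

$$J(u)=\tfrac12\|R(u)\|^2,\qquad \nabla J(u)=DR(u)^*R(u). \tag{1}$$

Norms and inner products without a subscript are those of $X$ or $Y$. We denote the solution by $u^*$.

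## III. Kernel Gradient Flow

A neuron is a random function $\psi(x)=\chi(x)\,\sigma(w\cdot\iota(x)+w_0)$. Here $\sigma$ is the activation, $\iota$ is a fixed input embedding, and $\chi$ enforces the boundary conditions. On the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ we use $\chi=1$, the embedding $\iota=(\cos x,\sin x,\cos y,\sin y)$, and the uniform probability measure.

Consider the network $M^{-1/2}\sum_{i\le M}\theta_i\psi_i$, with independent neurons and output weights trained by gradient flow on $J$. Its infinite-width dynamics are

$$\dot u_t=-K\nabla J(u_t),\qquad Kh=\mathbb E[\psi\,\langle\psi,h\rangle]. \tag{2}$$

With standard normal output weights, $u_0$ is the centered Gaussian process with covariance $\kappa(x,x')=\mathbb E[\psi(x)\psi(x')]$. Training all layers in the kernel regime leads to the same equation with the tangent kernel in place of $\kappa$ [4], [9]. Our results concern (2).

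**The kernel space.** The RKHS is $\mathcal H=K^{1/2}X$. Its inner product satisfies

$$\langle v,Kh\rangle_{\mathcal H}=\langle v,h\rangle\qquad(v\in\mathcal H,\ h\in X). \tag{3}$$

Along (2), the loss has derivative $-\langle\nabla J,K\nabla J\rangle\le0$. The eigenvalues of $K$ tend to zero, so this derivative can be small while $\nabla J$ is large.

## IV. Convergence Analysis

We use the following conditions.

**Assumption 1 (Universality).** The operator $K$ is compact, positive semidefinite and injective.

**Assumption 2 (Well-posedness).** The map $R$ is a bijection, and $R$ and $R^{-1}$ are Lipschitz on bounded sets.

**Assumption 3 (Quasilinearity).** The map $R$ is Fréchet differentiable. There is a seminorm $|\cdot|$ on $X$ with $|h_n|\to0$ whenever $h_n\rightharpoonup0$. For each ball $B\subset X$ there is a finite nondecreasing function $\omega$, with $\omega(0+)=0$, such that

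$$\|(DR(u)-DR(v))h\|\le\omega(|u-v|)\,\|h\|+\omega(\|u-v\|)\,|h|\qquad(u,v\in B,\ h\in X). \tag{4}$$

Compactness in Assumption 1 holds when $\mathbb E\|\psi\|^2<\infty$, and injectivity says that $\mathcal H$ is dense in $X$. Assumption 2 expresses existence, uniqueness and stability. Assumption 3 says that two derivatives of top order never multiply each other. Section V gives examples.

**Theorem 1.** *Let Assumptions 1–3 hold, let $u_t$ solve (2), and put $e_0=u_0-u^*$. There is a constant $C$, depending only on $R$, $K$ and an upper bound for $J(u_0)$, such that for all $t\ge1$,*

$$\|u_t-u^*\|^2\le C\inf_{v\in\mathcal H}\Big\{\|e_0+v\|^2+\frac{\|v\|_{\mathcal H}^2}{t}\Big\}=C\,\langle(I+tK)^{-1}e_0,e_0\rangle. \tag{5}$$

*In particular, $u_t\to u^*$ from every initialization, and $\|u_t-u^*\|^2=O(1/t)$ if $e_0\in\mathcal H$.*

The proof is in Appendix B.

The right side of (5) cannot be improved in general by more than a constant. Indeed, take $R(u)=u-u^*$, let $e_0$ be an eigenvector of $K$ with eigenvalue $\lambda$, and set $t=1/\lambda$. The next theorem shows that without Assumption 3 even qualitative convergence is lost.

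**Theorem 2.** *There are a real-analytic $F:\mathbb R^2\to\mathbb R$ and positive constants $\varepsilon,c,G_*,\Delta$, with $\varepsilon\le\partial_1F,\partial_2F\le4$, such that*

$$R(u)=u-F(u_{xx},u_{yy})-c,\qquad X=H^2(\mathbb T^2),\quad Y=L^2(\mathbb T^2), \tag{6}$$

*has the following properties.*

*(i) The map $R$ is a bijection, and $R$ and $R^{-1}$ are globally Lipschitz. For some $c_0>0$, we have $\|\nabla J\|^2\ge c_0J$ on all of $X$. The solution is the constant $u^*=c+F(0)$.*

*(ii) For every $\delta\in(0,1)$ there are a smooth activation, bounded together with each of its derivatives, and a law for $(w,w_0)$, such that Assumption 1 holds and $u^*\in\mathcal H$. Nevertheless, with probability at least $1-\delta$ over the Gaussian initialization,*

$$\lim_{t\to\infty}J(u_t)=G_*\qquad\text{and}\qquad\liminf_{t\to\infty}\ \min_{\mathbb T^2}|u_t-u^*|\ge\Delta. \tag{7}$$

The proof is in Appendix C.

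By (i) and injectivity of $K$, the solution is the only stationary point of (2). Thus an argument that only excludes spurious stationary points cannot establish convergence for general nonlinear PDEs.

**Remark 1.** Failure also occurs from the zero initialization used in [4], [9]. Fix a smooth sample $u_0$ for which (7) holds, and replace $R$ by $R(u_0+\cdot)$. The new equation is uniformly elliptic, with smooth coefficients and a smooth solution.

## V. Practical Considerations

**Quasilinear equations.** Let $D\subset\mathbb R^d$ be smooth and bounded, with $d\le3$. Take $X=H^2\cap H_0^1$, $Y=L^2$, and

$$R(u)=-A(x,u):D^2u+f(x,u,\nabla u).$$

Suppose that $A$ is smooth, and that $f$ is a polynomial of degree at most two in $\nabla u$ with smooth coefficients in $(x,u)$. The embedding $X\subset W^{1,4}$ is compact, and $W^{1,4}\subset L^\infty$. Since

$$DR(u)h=-A:D^2h-h\,A_u:D^2u+f_uh+f_{\nabla u}\cdot\nabla h,$$

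Hölder's inequality gives (4) with $|h|=\|h\|_{W^{1,4}}$ and linear $\omega$. Theorem 1 therefore covers every equation of this form that satisfies Assumption 2.

An example is $-\operatorname{div}(a(u)\nabla u)=f(x)$, for any smooth $a$ with $\inf a>0$. Its left side is the negative Laplacian of $\mathcal A(u)$, where $\mathcal A(s)=\int_0^sa$. Composition with $\mathcal A$ or $\mathcal A^{-1}$ is Lipschitz on bounded subsets of $X$, and the Dirichlet Laplacian is an isomorphism. Hence Assumption 2 holds.

**Semilinear equations.** Let $d$ be arbitrary, let $A$ be independent of $u$, and let $f$ have bounded first and second derivatives in $(u,\nabla u)$. Put $s=\max(d,3)$. The coefficients of $DR(u)-DR(v)$ have $L^s$ norm at most $C\|u-v\|_{H^1}^{2/s}$. Sobolev embedding then gives (4) with $|h|=\|h\|_{H^1}$. So Theorem 1 also supplies a rate for well-posed equations of the type studied in [9].

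**Scope.** The constant in Theorem 1 comes from compactness and is not explicit. The network in Theorem 2 has a specially constructed activation and a discrete weight law. The theorem shows that universality is insufficient, but it does not assert failure for a standard activation such as $\tanh$.

## VI. Conclusion

A well-posed equation and a universal kernel do not ensure that Deep Galerkin training finds the solution, even when the loss has a single critical point. They do ensure it under a quasilinearity condition, and the error then obeys the ridge regression bound. A convergence theorem for all uniformly elliptic equations with the standard loss must therefore use more about the network than density. Whether density suffices for convex $F$ remains open.

## References

[1] J. Sirignano and K. Spiliopoulos, "DGM: A deep learning algorithm for solving partial differential equations," *J. Comput. Phys.*, 2018.

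[2] M. Raissi, P. Perdikaris, and G. E. Karniadakis, "Physics-informed neural networks," *J. Comput. Phys.*, 2019.

[3] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

[4] D. Jiang, J. Sirignano, and S. N. Cohen, "Global convergence of deep Galerkin and PINNs methods for solving partial differential equations," arXiv:2305.06000.

[5] Y. Lu, J. Blanchet, and L. Ying, "Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent," arXiv:2205.07331.

[6] J. Nießen and J. Müller, "Non-asymptotic analysis of projected gradient descent for physics-informed neural networks," arXiv:2505.07311.

[7] A. Bonfanti, G. Bruno, and C. Cipriani, "The challenges of the nonlinear regime for physics-informed neural networks," *NeurIPS*, 2024.

[8] W. Zhao and T. Luo, "Convergence guarantees for gradient-based training of neural PDE solvers: From linear to nonlinear PDEs," arXiv:2505.14002.

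[9] J. Sirignano, K. Spiliopoulos, and S. Cohen, "Global convergence of DGM and PINN algorithms for solving nonlinear PDEs," arXiv:2607.24726.

[10] K. Riedl, J. Sirignano, and K. Spiliopoulos, "Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit," arXiv:2611.34452.

[11] M. Hanke, A. Neubauer, and O. Scherzer, "A convergence analysis of the Landweber iteration for nonlinear ill-posed problems," *Numer. Math.*, 1995.

[12] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego, and P. J. Swart, "On the dynamics of fine structure," *J. Nonlinear Sci.*, 1991.

[13] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, 1999.

[14] W. Arveson, "Notes on extensions of $C^*$-algebras," *Duke Math. J.*, 1977.

[15] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria*, Bologna, 1984.

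[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, 2019.

[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

## Appendices

### Appendix A: Proof of Auxiliary Results

We begin with the descent inequality behind Theorem 1. Let $\Pi_k$ project onto the first $k$ eigenvectors of $K$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$. A *filter* is an operator $S=I-P$, where $P$ is a finite convex combination of the $\Pi_k$. It commutes with $K$ and is a self-adjoint contraction on both $X$ and $\mathcal H$.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $B$ be a closed ball centered at $u^*$. There are a filter $S$ and constants $\theta,C_0>0$ such that, for all $u\in B$, with $e=u-u^*$ and $g=\nabla J(u)$,*

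$$\langle g,S^2e\rangle+C_0\langle g,Kg\rangle\ge\theta\|e\|^2. \tag{8}$$

*Proof.* On a slightly larger ball, Assumption 2 gives constants $\mu,L>0$ with

$$\mu\|u-v\|\le\|R(u)-R(v)\|\le L\|u-v\|.$$

Hence $\mu\|h\|\le\|DR(u)h\|\le L\|h\|$ on $B$. For $y\in Y$, the vectors $h_s=(R^{-1}(R(u)+sy)-u)/s$ stay bounded and satisfy $DR(u)h_s\to y$ as $s\to0$. Since $DR(u)$ has closed range, it is onto. Consequently,

$$\mu^2\|e\|\le\|g\|\le L^2\|e\|. \tag{9}$$

The hypothesis on $|\cdot|$ implies that $|h|\le C\|h\|$ and that $B$ is totally bounded for $|\cdot|$. Integrating (4) along a segment gives

$$\|R(u)-R(v)-DR(v)(u-v)\|\le\omega(|u-v|)\|u-v\|+\omega(\|u-v\|)|u-v|. \tag{10}$$

*Step 1: high frequencies.* We show that for each $\theta>0$ some filter satisfies

$$\langle g,S^2e\rangle\ge\mu^2\|Se\|^2-\theta\|e\|^2\qquad(u\in B). \tag{11}$$

Fix $\eta>0$ and put $v_0=u^*$. Choose $r>0$ so that, whenever $0<\|e\|\le r$, we have $\omega(|e|)\le\eta$ and the right side of (10) at $v=v_0$ is at most $\eta\|e\|$. Choose $v_1,\dots,v_n\in B$ so that every $u\in B$ has a $v_j$ for which $\omega(|u-v_j|)\le\eta$ and the right side of (10) is at most $\eta r$.

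Put $A_j=DR(v_j)$ and $y_j=R(v_j)-A_j(v_j-u^*)$, so that $y_0=0$. Assign $j=0$ to $u$ if $\|e\|\le r$, and use the net otherwise. In both cases,

$$\|R(u)-A_je-y_j\|\le\eta\|e\|. \tag{12}$$

We claim that some filter satisfies, for all $h$ and $j$,

$$|Sh|\le\eta\|h\|,\qquad\|SA_j^*y_j\|\le\eta r,\qquad\|[S,A_j^*A_j]\|\le\eta. \tag{13}$$

The first two conditions hold for $I-\Pi_k$ for all large $k$. For the first, note that $(I-\Pi_k)h_k\rightharpoonup0$ whenever $h_k$ is bounded. Both conditions survive convex combinations.

The commutators $[\Pi_k,A_j^*A_j]$ are compact and uniformly bounded, and they tend to zero strongly. The dual of the space of compact operators is the trace class, so they tend to zero weakly in that Banach space. Mazur's lemma, applied to the tuple indexed by $j$ and to a tail of the sequence, gives the third condition. This is the argument of [14].

By (4) and (13), $DR(u)S^2e=A_jS^2e+O(\eta\|e\|)$. Using (12) and (13),

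$$\langle g,S^2e\rangle=\langle A_je,A_jS^2e\rangle+O(\eta\|e\|^2)=\|A_jSe\|^2+O(\eta\|e\|^2).$$

The implied constants depend only on $R$ and $B$. Taking $\eta$ small proves (11).

*Step 2: low frequencies.* By (4), $DR$ is uniformly continuous on $B$. So there is a $\nu\in(0,\frac12]$, independent of the filter, such that $\|Se\|\le\nu\|e\|$ implies

$$\|g-\nabla J(u^*+Pe)\|\le\mu^2\|e\|/8. \tag{14}$$

Fix a filter. Consider the vectors $\nabla J(u^*+p)/\|p\|$, where $p\ne0$ is in the range of $P$ and $u^*+p\in B$. They form a precompact set, because the range is finite-dimensional, $\nabla J$ is continuous, and $\nabla J(u^*+p)=A_0^*A_0p+o(\|p\|)$. By (9), their norms are at least $\mu^2$. Hence, for some $l$, their images under $\Pi_l$ all have norm at least $\mu^2/2$.

If $\|Se\|\le\nu\|e\|$, then $\|Pe\|\ge\|e\|/2$, and (14) gives $\|\Pi_lg\|\ge\mu^2\|e\|/8$. Thus

$$\langle g,Kg\rangle\ge\lambda_l\mu^4\|e\|^2/64. \tag{15}$$

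Now take $\theta=\mu^2\nu^2/2$ and the filter of Step 1. If $\|Se\|>\nu\|e\|$, then (11) implies (8). Otherwise (11) and (15) imply it, with $C_0=128\theta/(\lambda_l\mu^4)$. ∎

**The nonlinearity.** The remaining lemmas prepare Theorem 2. Define

$$F(m_1,m_2)=f(m_1+m_2+\tau,\ m_1-m_2),$$

$$f(p,q)=\varepsilon p+\tanh(p+\ell(q))+\tanh(p-\ell(q)),\qquad\ell(q)=\tfrac12\big(\sqrt{\Lambda^2+q^2}-\Lambda\big).$$

Write $F_i$ and $F_{ij}$ for partial derivatives. Since $|\ell'|\le\frac12$, we have $\varepsilon\le F_i\le\varepsilon+3$. Each higher derivative is bounded.

Write $v''=(v_{xx},v_{yy})$. Let $z$ be a standard Gaussian vector in $\mathbb R^2$, and put $bz=(b_1z_1,b_2z_2)$. Taking moments over $z$ and an independent uniform point of $\mathbb T^2$, define

$$\mathcal I(v,b)=\tfrac12\operatorname{Var}\big(v-F(v''+bz)\big),\qquad\mathcal M(v,b)=\mathbb E\,F(v''+bz),\qquad G(b)=\mathcal I(0,b).$$

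These describe $v$ with an infinitely fine Gaussian oscillation of amplitude $b$ added to its second derivatives.

**Lemma 1.** *There are $\varepsilon\in(0,1)$, constants $\Lambda,\tau,G_*>0$, and a nonempty compact set $Z\subset(0,\infty)^2$ with the following properties.*

*(i) $G=G_*$ on $Z$. In a neighborhood of $Z$, every point outside $Z$ has $G>G_*$ and $\nabla G\ne0$.*

*(ii) For smooth $h$ with mean zero, $\partial_v\mathcal I(0,b)[h]=0$ for all $b$, and $\partial_v^2\mathcal I(0,b)[h,h]\ge\int h^2$ for $b\in Z$.*

*(iii) $\Delta:=\min_{b\in Z}\,(F(0)-\mathcal M(0,b))>0$.*

*Proof.* First take $\tau=0$. Then $F$ is odd and has the sign of $m_1+m_2$. So $G=\frac12\mathbb EF(bz)^2$, which is nondecreasing in $\varepsilon\ge0$.

Choose $\rho$ with $2\mathbb E\tanh^2(\rho z_1/2)>1.8$. If $b$ lies on a coordinate axis, then $|q|=|p|$ and $\ell(q)\le|p|/2$. So $G>1.8$ on the axes for $|b|\ge\rho$.

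Set $\varepsilon=0$. As $\Lambda\to\infty$, $G$ tends to $2\mathbb E\tanh^2(\rho z_1)$ uniformly on the circle $|b|=\rho$. Fix $\Lambda$ so that $G>1.8$ there. For $b=(t,t)$, the variables $p,q$ are independent with equal variance, and as $t\to\infty$,

$$G(t,t)\to2\,\mathbb P(|p|>|q|/2)=\tfrac4\pi\arctan2<1.5.$$

Fix $t>\rho$, and then $\varepsilon\in(0,1)$, with $G(t,t)<1.5$. Since $G(b)\ge\varepsilon^2|b|^2/2$, there is a $\rho'>2t$ such that $G>1.8$ on the boundary of

$$Q=\{b\in[0,\infty)^2:\rho\le|b|\le\rho'\}.$$

For all small $\tau\ge0$, the set $Z$ of minimizers of $G$ on $Q$ therefore lies in the interior of $Q$. The minimum $G_*$ is positive, because $F$ is not constant.

The function $G$ is real-analytic on $(0,\infty)^2$, as one sees by writing the moments as integrals against the Gaussian density. The Łojasiewicz inequality [15] states that near each point of $Z$ we have $|G-G_*|^\alpha\le C|\nabla G|$ for some $\alpha\in(0,1)$. This proves (i).

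For (ii), the first derivative vanishes because $h$ and $h''$ have mean zero and are independent of $z$. Put $\bar F=\mathcal M(0,b)$ and $W_{ij}=\mathbb E[F_iF_j+(F-\bar F)F_{ij}]$, with all functions evaluated at $bz$. Differentiation and integration by parts give

$$\partial_v^2\mathcal I(0,b)[h,h]=\int h^2+2\sum_i\mathbb E[F_i]\int(\partial_ih)^2+\sum_{i,j}W_{ij}\int(\partial_{ij}h)^2. \tag{16}$$

Gaussian integration by parts gives $\partial_{b_i}G=b_iW_{ii}$, so $W_{11}=W_{22}=0$ on $Z$. When $\tau=0$ and $b\in Z$, it also gives

$$b_2^2W_{12}=b_1^2W_{11}+b_2^2W_{12}=\mathbb E[(b_1z_1+b_2z_2)FF_1]>0.$$

As $\tau\to0$, the minimizers approach those for $\tau=0$. So $W_{12}>0$ on $Z$ for all small $\tau$, and (16) proves (ii).

Finally, $F(0)-\mathcal M(0,b)$ vanishes at $\tau=0$. Its derivative in $\tau$ there is $f_p(0,0)-\mathbb Ef_p$. This is positive throughout $Q$, since $f_p<\varepsilon+2=f_p(0,0)$ whenever $p\ne0$. A small $\tau>0$ gives (iii). ∎

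**Gaussian probes.** Let $\Phi$ be the standard normal distribution function. Put $\Gamma(s)=\Phi^{-1}(1-|s|/\pi)$ for $|s|<\pi$, extended periodically. Then $\Gamma$ is even, $\Gamma(s+\pi)=-\Gamma(s)$, and $\Gamma(s)$ is standard normal for uniform $s$.

Let $\gamma$ be the periodic function with mean zero and second derivative $\Gamma$. On $(0,\pi)$ we have $\gamma'=\pi\Phi'(\Gamma)$ and $ds/d\Gamma=-\pi\Phi'(\Gamma)$. Hence

$$-\gamma=\Theta(\Gamma),\qquad\text{where }\Theta\text{ is odd and }\Theta'=\pi^2(\Phi')^2>0. \tag{17}$$

Let $\Gamma_N$ and $\gamma_N$ be the Fejér means of $\Gamma$ and $\gamma$. They keep both symmetries. Moreover, $\Gamma_N\to\Gamma$ in every $L^p$ with $p<\infty$, and $\gamma_N\to\gamma$ uniformly. The *probe* with integer parameters $(k,N)$ is the pair

$$\varphi=\big(k^{-2}\gamma_N(kx),\ k^{-2}\gamma_N(ky)\big).$$

Let $L_n$ be the space of real trigonometric polynomials with frequencies $0<|k_1|+|k_2|\le n$, so that $L_0=\{0\}$. For $a,b\in\mathbb R^2$, put

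$$r(a,b)=\Big(\sqrt{a_1^2+b_1^2},\ \sqrt{a_2^2+b_2^2}\Big).$$

**Lemma 2.** *Fix $n$. As $\min(k,N)\to\infty$,*

$$\mathcal I(v+a\cdot\varphi,\,b)\to\mathcal I(v,\,r(a,b))$$

*in $C^2$ on compact subsets of $L_n\times\mathbb R^2\times\mathbb R^2$. The same holds for $\mathcal M$.*

*Proof.* The vector $(x,y,kx,ky)$ converges in law to a uniform point of $\mathbb T^4$. The function $\Gamma$ is continuous almost everywhere, and the $L^p$ distance between $\Gamma_N(k\,\cdot)$ and $\Gamma(k\,\cdot)$ does not depend on $k$. Hence $(x,y,\Gamma_N(kx),\Gamma_N(ky))$ converges in law to $(x,y,z')$, where $z'$ is an independent standard Gaussian vector. Its moments of each order stay bounded, and $\varphi\to0$ uniformly.

Every parameter derivative of the moments defining $\mathcal I$ and $\mathcal M$ is the expectation of a continuous function of these variables and $z$, with polynomial growth. These derivatives therefore converge pointwise and are locally uniformly bounded. The bound on third derivatives gives convergence in $C^2$. Finally, $az'+bz$ has the law of $r(a,b)z$. ∎

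For each $n$, fix $\eta_n\in(0,2^{-n})$ and set

$$O_n=\{(v,r)\in L_n\times\mathbb R^2:\ \|v\|_{C^2}\le\eta_n,\ \operatorname{dist}(r,Z)\le\eta_n\}.$$

We take $\eta_n$ so small that $r$ stays in the open quadrant and in the neighborhood from Lemma 1(i). We also require $\partial_v^2\mathcal I[h,h]\ge\frac12\int h^2$ on $O_n$ for $h\in L_n$, which Lemma 1(ii) permits. Then, on $O_n$,

$$\mathcal I(v,r)\ge G(r)+\tfrac14\int v^2\ge G_*.$$

By compactness, there is a $\beta_n\in(0,2^{-n})$ such that

$$\mathcal I\ge G_*+4\beta_n\quad\text{wherever either inequality defining }O_n\text{ is an equality.} \tag{18}$$

Define the compact tube $T_n=\{(v,a,b):(v,r(a,b))\in O_n\}$. Let $T_n^\circ$ be the part where both inequalities are strict.

Call a critical point *second-order* if its Hessian is positive semidefinite. A probe is *$n$-good* if $k>n$ and the following hold.

(a) On $T_n$, both approximation errors in Lemma 2 are less than $\beta_n$ in absolute value.

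(b) Every second-order critical point of $(v,a,b)\mapsto\mathcal I(v+a\cdot\varphi,b)$ in $T_n$ has $v=0$, $a=0$ and $r(0,b)\in Z$.

Property (b) says that the probe gives up all its amplitude once a much finer oscillation is available.

**Lemma 3.** *Fix $n$. For every sufficiently large $k$, the probe is $n$-good for all sufficiently large $N$.*

*Proof.* For large $k$ and $N$, Lemma 2 gives (a), and it gives strict convexity in $v$ on $T_n$.

At $v=0$, the derivative in a direction $h\in L_n$ integrates $h$ and $h''$ against functions that are $2\pi/k$-periodic in each variable. It vanishes because $k>n$. By strict convexity, every critical point in $T_n$ has $v=0$.

Put $s_i=b_i^2$ and $\Psi(a,s)=\mathcal I(a\cdot\varphi,\sqrt s)$. This function is smooth up to $s_i=0$, since $\partial_{s_i}$ acts inside Gaussian expectations as $\frac12\partial_i^2$. It is even in each $a_i$, by translation through $\pi/k$. We claim that, for fixed $k$ and large $N$,

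$$\mathcal D_i\Psi>0\ \text{ on the tube},\qquad\text{where }\mathcal D_i=a_i^{-1}\partial_{a_i}-2\partial_{s_i}. \tag{19}$$

For even functions, $a_i^{-1}\partial_{a_i}\Psi$ is an average of $\partial_{a_i}^2\Psi$ along a segment. Also, $\Psi$ converges locally in $C^2$ as $N\to\infty$. It therefore suffices to bound $\mathcal D_i\Psi$ below by a positive constant when $N=\infty$.

In that case, (17) gives, with $F$ evaluated at $az'+\sqrt s\,z$,

$$\Psi=\tfrac12\operatorname{Var}F+k^{-2}\sum_ja_jH_j+\tfrac12k^{-4}|a|^2\,\mathbb E\Theta(z_1')^2,\qquad H_j=\mathbb E[\Theta(z_j')F].$$

The variance and the term with $j\ne i$ depend on $(a_i,s_i)$ only through $a_i^2+s_i$. Hence $\mathcal D_i$ annihilates them. The last term contributes a nonnegative amount.

For the remaining term, Gaussian integration by parts gives

$$(\partial_{a_i}-2a_i\partial_{s_i})H_i=\mathbb E\big[\Theta(z_i')(z_i'F_i-a_iF_{ii})\big]=\mathbb E[\Theta'(z_i')F_i]\ge\varepsilon_1,$$

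where $\varepsilon_1=\varepsilon\,\mathbb E\Theta'(z_1')>0$. The left side is the derivative in $a_i$ along curves on which $a_i^2+s_i$ is constant. Since $H_i=0$ at $a_i=0$, it follows that $H_i/a_i\ge\varepsilon_1$. Thus $\mathcal D_i(a_iH_i)\ge2\varepsilon_1$, which proves (19).

At a second-order critical point we have $\partial_{s_i}\Psi\ge0$. This follows from the first derivative in $b_i$ if $b_i\ne0$, and from the second if $b_i=0$. Now

$$0=\partial_{a_i}\Psi=a_i\,(\mathcal D_i\Psi+2\partial_{s_i}\Psi)$$

forces $a_i=0$. Then $r(0,b)$ is a critical point of $G$, and it lies in $Z$ by Lemma 1(i). ∎

### Appendix B: Proof of Theorem 1

The loss is nonincreasing, so by Assumption 2 the trajectory stays in a ball $B$ centered at $u^*$. Take $S,\theta,C_0,\mu,L$ from Proposition 1 and its proof.

Fix $v\in\mathcal H$. Put $e_t=u_t-u^*$, $\zeta=e_0+v$ and $d_t=u_t-u_0-v=e_t-\zeta$. By (2), $d_t$ is a continuously differentiable curve in $\mathcal H$. Define

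$$V_t=\tfrac12\|Sd_t\|_{\mathcal H}^2+C_0J(u_t).$$

With $g_t=\nabla J(u_t)$, equations (3), (8) and (9) give

$$\dot V_t=-\langle g_t,S^2d_t\rangle-C_0\langle g_t,Kg_t\rangle\le-\theta\|e_t\|^2+L^2\|e_t\|\|\zeta\|\le-\frac\theta2\|e_t\|^2+\frac{L^4}{2\theta}\|\zeta\|^2.$$

Monotonicity of $J$ implies $\|e_s\|\ge(\mu/L)\|e_t\|$ for $s\le t$. Integrating and using $V_t\ge0$, we obtain

$$\frac{\theta\mu^2}{2L^2}\,t\,\|e_t\|^2\le\tfrac12\|v\|_{\mathcal H}^2+C_0J(u_0)+\frac{L^4}{2\theta}\,t\,\|\zeta\|^2.$$

Moreover, $J(u_0)\le L^2(\|\zeta\|^2+\lambda_1\|v\|_{\mathcal H}^2)$. Dividing by $t\ge1$ gives the inequality in (5).

The equality follows by minimizing in each eigenvector coordinate. The right side tends to zero by dominated convergence, since every eigenvalue is positive. If $e_0\in\mathcal H$, take $v=-e_0$. ∎

### Appendix C: Proof of Theorem 2

Fix $F,Z,G_*,\Delta$ from Lemma 1.

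**Step 1: well-posedness.** Let $\mathcal Lh=h-a_1h_{xx}-a_2h_{yy}$, with measurable coefficients $a_i\in[\varepsilon,4]$. We first show that

$$\|h\|_{H^2}\le C\|\mathcal Lh\|_{L^2}, \tag{20}$$

with $C$ depending only on $\varepsilon$. Bernstein's classical identity reads

$$\int(a_1h_{xx}+a_2h_{yy})\Big(\frac{h_{xx}}{a_2}+\frac{h_{yy}}{a_1}\Big)=\int\frac{a_1}{a_2}h_{xx}^2+2h_{xy}^2+\frac{a_2}{a_1}h_{yy}^2.$$

It gives $\|D^2h\|_{L^2}\le C(\|\mathcal Lh\|_{L^2}+\|h\|_{L^2})$.

To bound $h$, we use Aleksandrov's maximum principle [17, Theorem 9.1]. It implies that a continuous $H^2$ function $w$ which vanishes on the boundary of a bounded planar domain satisfies

$$\sup w\le C\|(-a_1w_{xx}-a_2w_{yy})_+\|_{L^2},$$

where $C$ depends only on $\varepsilon$ and the diameter.

Suppose that $h$ has maximum $m>0$ at $\mathbf x_0$. Lift $h$ to the plane and put $w=h-m/2-m|\mathbf x-\mathbf x_0|^2/32$. The set $\{w>0\}$ lies in a disk of radius $4$, and on it $-a_1w_{xx}-a_2w_{yy}\le\mathcal Lh$. Hence $m\le C\|\mathcal Lh\|_{L^2}$. Applying the same argument to $-h$ proves (20).

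Let $R_0(u)=u-u_{xx}-u_{yy}$ and $R_s=(1-s)R_0+sR$ for $s\in[0,1]$. Each difference $R_s(u)-R_s(v)$ has the form $\mathcal L(u-v)$. So these maps are uniformly bi-Lipschitz onto their images. If $R_s$ is onto, the contraction principle shows that $R_{s'}$ is onto whenever $|s'-s|$ is below a fixed threshold. Since $R_0$ is onto, so is $R$.

The same argument makes each Gateaux derivative $DR(u)$ invertible, with a uniformly bounded inverse. With (1), this proves part (i) for every $c$.

**Step 2: a chain of trapping sets.** Write $\bar R(u)=\int R(u)$. Then

$$J(u)=\mathcal I(u,0)+\tfrac12\bar R(u)^2, \tag{21}$$

and the first term is unchanged by adding a constant to $u$. On a finite-dimensional space of trigonometric polynomials that contains the constants, the mean-zero part of $u$ and the number $\bar R(u)$ are smooth coordinates. A second-order critical point of $J$ on such a space therefore has $\bar R=0$ and is second-order critical for $\mathcal I(\cdot,0)$.

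Let $n_1=0$, and choose a $0$-good probe $\varphi^1$. Given an $n_j$-good probe $\varphi^j$, let $n_{j+1}>n_j$ be its degree. We choose an $n_{j+1}$-good probe $\varphi^{j+1}$ so that the following hold for $w=v+a\cdot\varphi^j+b\cdot\varphi^{j+1}$.

(A) On $T_{n_j}$, we have $|\mathcal I(w,0)-\mathcal I(v,r(a,b))|<2\beta_{n_j}$, and likewise for $\mathcal M$.

(B) Every second-order critical point of $(v,a,b)\mapsto\mathcal I(w,0)$ in $T_{n_j}$ satisfies

$$(v+a\cdot\varphi^j,\,b,\,0)\in T^\circ_{n_{j+1}}\qquad\text{and}\qquad\mathcal I(w,0)<G_*+\beta_{n_{j+1}}.$$

To see that this is possible, let both parameters of $\varphi^{j+1}$ tend to infinity through $n_{j+1}$-good probes, as Lemma 3 allows. By Lemma 2 on $L_{n_{j+1}}$, the function $\mathcal I(w,0)$ converges in $C^2$ to $\mathcal I(v+a\cdot\varphi^j,b)$, and likewise for $\mathcal M$. With (a), this gives (A). Any limit of second-order critical points is second-order critical for the limiting function. By (b), it has $v=0$, $a=0$, $r(0,b)\in Z$ and value $G_*$. Compactness of $T_{n_j}$ now gives (B). None of these choices depends on $c$.

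Define nested spaces by

$$U_{2j-1}=\mathbb R\oplus L_{n_j}\oplus\operatorname{span}\varphi^j,\qquad U_{2j}=U_{2j-1}\oplus\operatorname{span}\varphi^{j+1}.$$

Their union contains every trigonometric polynomial. Define

$$B_{2j}=\{u=\text{const}+w:\ (v,a,b)\in T^\circ_{n_j},\ J(u)<G_*+\beta_{n_j}\},\qquad B_{2j-1}=B_{2j}\cap U_{2j-1}.$$

Each $B_i$ is bounded and open in $U_i$. By (18), (A) and (21), we have $J\ge G_*+2\beta_{n_j}$ on $T_{n_j}\setminus T^\circ_{n_j}$. So no continuous path in $U_i$ along which $J$ is nonincreasing can leave $B_i$.

We obtain the following property.

(C) *For the gradient flow of $J$ on $U_i$, in any inner product and for almost every initial point, a trajectory that meets $B_i$ eventually stays in $B_{i+1}$.*

For odd $i$, this follows from $B_i\subset B_{i+1}$. For even $i$ we use two standard facts. First, a bounded gradient trajectory of a real-analytic function converges to a critical point [15]. Second, for a $C^1$ map with everywhere invertible derivative, only a null set of orbits converge to fixed points at which the derivative has an eigenvalue of modulus above one [16]. Applied to the time-one map, the second fact shows that the limit is second-order for almost every initial point. By (B) and (21), the limit lies in $B_{i+1}$, which is open. This proves (C).

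We also need the behavior of these sets for large $j$. On $B_{2j}$, (A) and (21) give $|J-G_*|\le2\beta_{n_j}$ and $\bar R^2\le6\beta_{n_j}$. The mean-zero part $w$ tends to zero uniformly as $j\to\infty$. The mean of $u$ is $c+\mathcal M(w,0)+\bar R(u)$. By (A) and Lemma 1(iii), as $i\to\infty$,

$$\sup_{u\in B_i}|J(u)-G_*|\to0,\qquad\sup_{u\in B_i}\max_{\mathbb T^2}u\le u^*-\Delta+o(1). \tag{22}$$

**Step 3: entering the first set.** Pick $a^\circ\in Z$. Let $\psi_i=c/2+a_i^\circ\varphi_i^1$ for $i=1,2$, and let $U_0\subset U_1$ be their span. For $u=\theta_1\psi_1+\theta_2\psi_2$, consider the flow $\dot\theta=-c^{-2}\nabla_\theta J$ started at $\theta=0$.

We have

$$\bar R=c\Big(\frac{\theta_1+\theta_2}{2}-1\Big)-\mathcal M(u,0).$$

As functions of $\theta$, neither $\mathcal M(u,0)$ nor $\mathcal I(u,0)$ depends on $c$. While $\theta\in[-3,3]^2$, equation (21) therefore gives

$$\frac{d\bar R}{dt}=-\big(\tfrac12+O(c^{-1})\big)\bar R+O(c^{-1}),\qquad\frac{d(\theta_1-\theta_2)}{dt}=O\Big(\frac{1+|\bar R|}{c^2}\Big).$$

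For large $c$, it follows that $|\bar R|\le(c+O(1))e^{-t/4}+O(c^{-1})$, and that $\theta_1-\theta_2=O(c^{-1})$ up to time $8\log c$. These bounds keep $\theta$ inside the box. At time $8\log c$ they give $\bar R=O(c^{-1})$ and $\theta=(1,1)+O(c^{-1})$.

By (a), $\mathcal I(a^\circ\cdot\varphi^1,0)<G_*+\beta_0$. We can therefore fix $c$ so large that the trajectory enters $B_1$. By continuity, every trajectory starting close enough to zero also enters $B_1$, and it then stays there.

**Step 4: choosing the kernel.** Call a function $\sigma_j(w_j\cdot\iota)$ a *ridge polynomial* if $\sigma_j$ is a polynomial and $|w_j|=1$. Constants, components of probes, and $\psi_1,\psi_2$ are ridge polynomials, since each is a polynomial in $\cos x$ or in $\cos y$. Powers of linear forms span the homogeneous polynomials of each degree, so ridge polynomials also span $\mathbb R\oplus L_n$.

Hence we can list ridge polynomials $\psi_1,\psi_2,\dots$ in finite batches, such that batch $0$ is $\{\psi_1,\psi_2\}$ and batches $0,\dots,i$ span $U_i$. We give the members of each batch a common weight $\alpha_j>0$ and set

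$$\kappa=\sum_j\alpha_j\,\psi_j\otimes\psi_j,\qquad u_0=\sum_j\sqrt{\alpha_j}\,\xi_j\psi_j,$$

where the $\xi_j$ are independent standard normals. We always take the weights small enough that

$$2^{j/2}\sqrt{\alpha_j}\,\|\sigma_j\|_{C^j([-3,3])}\le2^{-j}. \tag{23}$$

Let $u^i_t$ be the trajectory obtained by keeping only batches $0,\dots,i$ in both sums. It is a gradient flow on $U_i$, and its initial point has a density on $U_i$. We choose the weights and increasing times $t_i\to\infty$ so that the events

$$E_i=\Big\{u^{i+1}_{t_i}\in B_{i+1},\quad\sup_{t\le t_i}\|u^{i+1}_t-u^i_t\|_{C^2}\le2^{-i}\Big\}$$

satisfy $\mathbb P(E_0\cap\dots\cap E_i)>1-\delta$ for every $i$.

The weight of batch $0$ only rescales time and the initial point. By Step 3, a small weight makes $u^0$ eventually stay in $B_1$ with probability greater than $1-\delta$. For $i\ge1$, property (C) shows that $u^i$ eventually stays in $B_{i+1}$ almost surely on $E_0\cap\dots\cap E_{i-1}$.

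In either case, choose $t_i$ so large that the earlier events and $u^i_{t_i}\in B_{i+1}$ hold together with probability greater than $1-\delta$. As the weight of batch $i+1$ tends to zero, $u^{i+1}\to u^i$ uniformly on $[0,t_i]$ for each sample. Since $B_{i+1}$ is open in $U_{i+1}$, a small enough weight completes the induction.

By (23), $u_0$ is almost surely smooth, and $u^i_0\to u_0$ in $C^2$. The vector field $-\sum_j\alpha_jDJ(u)[\psi_j]\psi_j$ has linear growth on $C^2$ and is Lipschitz on bounded sets. Its truncations converge uniformly on bounded sets. So (2) has a unique global solution in $C^2$, and Grönwall's inequality gives $u^i_t\to u_t$ for every $t$.

The event $\bigcap_iE_i$ has probability at least $1-\delta$. On it, for $t_i\le t\le t_{i+1}$,

$$u^{i+1}_t\in B_{i+1}\qquad\text{and}\qquad\|u_t-u^{i+1}_t\|_{C^2}\le2^{-i}.$$

Since $R$ is Lipschitz, (22) now gives (7). The space $\mathcal H$ contains all trigonometric polynomials, so it is dense in $X$ and contains $u^*$. By (23), $K$ is trace class.

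**Step 5: realizing the kernel by a network.** Following the device of [13], we store all the profiles in one activation. Let $\zeta$ be smooth, equal to one on $[-2,2]$, and supported in $(-3,3)$. Put

$$\sigma(s)=\sum_{j\ge1}2^{j/2}\sqrt{\alpha_j}\,\zeta(s-6j)\,\sigma_j(s-6j).$$

The summands have disjoint supports. By (23), $\sigma$ and each of its derivatives are bounded. Let $(w,w_0)=(w_j,6j)$ with probability $2^{-j}$. Since $|w_j\cdot\iota|\le\sqrt2$, the corresponding neuron is $2^{j/2}\sqrt{\alpha_j}\,\psi_j$. The kernel of this network is exactly $\kappa$, and its Gaussian initialization has the law of $u_0$. ∎
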